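# A SHORT SELF–CONTAINED PROOF OF A LARGE DEVIATION BOUND FOR LINEAR MATRIX INEQUALITIES WITH DEPENDENT PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung, So and Wang bounded the upper tail of the largest eigenvalue of $\sum_i \xi_iA_i$, where the $A_i$ are fixed symmetric matrices, the random coefficients $\xi_i$ obey a moment growth condition, and their dependence is described by an exact fractional cover by independent subfamilies. Their proof rests on the Golden–Thompson inequality, and the standard alternative rests on Lieb's concavity theorem. In this paper, we prove the same bound, with the same hypotheses and constants, without quoting any trace inequality. All realizations of a summand $\xi_iA_i$ have a common eigenbasis, so Lieb's theorem is needed only for diagonal matrices. We show that this case follows from one second derivative and the convexity of the scalar exponential. The complete argument uses only the spectral theorem, calculus, and the inequalities of Jensen and Markov.

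**Key words.** large deviation bounds, random matrices, fractional covers, trace exponential, chance–constrained programming

**AMS subject classifications.** 60F10, 60B20, 15A45, 90C15

## 1. Introduction.

When the data of a semidefinite program are random, one often asks that its constraints hold with high probability. For affine perturbations, the requirement reads

$$\Pr\left(A_0(x)+\sum_{i=1}^m\xi_iA_i(x)\preceq\mathbf 0\right)\ge1-\epsilon, \tag{1.1}$$

where $A_0,\ldots,A_m$ are affine maps from $\mathbb R^n$ to the space $\mathcal S^d$ of real symmetric $d\times d$ matrices. Cheung, So and Wang [3] found linear matrix inequalities that imply (1.1) when the $\xi_i$ obey a moment growth condition and only certain subfamilies of them are known to be independent. Their construction is based on a tail bound for $\sum_i\xi_iA_i$, which is their main theorem [3, Theorem 3.2]. For $d=1$, that bound has a short elementary proof. Our aim is to give such a proof for every $d$.

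**1.1. Related Work.** For $d=1$, the method is due to Janson [9], who wrote a dependent sum as a convex combination of rescaled independent sums. For independent matrices, Ahlswede and Winter [1] introduced the use of the trace exponential together with the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ [8, 16]. Oliveira [14] improved their variance parameter by a compensated telescoping argument. The proof in [3] joins the arguments of Janson and Oliveira by means of the convexity of the trace exponential. One can replace Oliveira's argument by that of Tropp [18, Lemma 3.4], which invokes Lieb's theorem [11, Theorem 6]: for fixed symmetric $H$, the map $Y\mapsto\operatorname{tr}\exp(H+\ln Y)$ is concave on positive definite matrices.

On either route, the main difficulty lies in the quoted theorem. The classical proofs of the Golden–Thompson inequality establish an inequality for traces of long matrix products, iterate it, and pass to the limit in the Lie product formula; see [5]. Other proofs use pinching and tensor powers [15], or a noncommutative binomial inequality [10]. Lieb's theorem follows by a variational argument from the joint convexity of quantum relative entropy [17]. That property in turn follows from Frenkel's integral formula, which has recently been given short proofs [7, 19]. Mackey et al. [12] avoid both theorems by using exchangeable pairs. Their estimates, however, are governed by a conditional variance rather than by the moment generating function bounds assumed in [3].

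**1.2. Our Contributions.** We prove [3, Theorem 3.2] in full from first principles. There are two simplifications.

First, we use Lieb's function only for diagonal $Y$. Along a line of positive diagonal matrices, $L=\ln Y$ satisfies $L''=-(L')^2$, as it does for scalars. Because of this identity, concavity can be checked term by term in a few lines (Proposition 3.1). This calculation replaces the Golden–Thompson inequality together with its proof, and it makes the compensated telescoping unnecessary.

Secondly, we apply Janson's averaging to the largest eigenvalue, which is convex because it is a maximum of linear functions. Neither the convexity of the trace exponential nor the matrix Markov inequality of [1] is then required.

Several ideas are borrowed. The passage from concavity to independent sums is Tropp's [18], the averaging weights are Janson's [9], and the use of the scalar Markov inequality follows Oliveira [14]. Lieb's own proof also examines a second derivative, but determines its sign from another of his concavity theorems; see [2]. Our inequality (3.3) is the classical estimate behind the upper bound on the Duhamel two–point function [4], and variants of it appear in [13] and [12, Lemma 3.4]. An analogous comparison of second derivatives proves the Holevo bound in quantum information theory; see [6]. What we add is the observation that (3.3) by itself settles the diagonal case, and that this case yields the whole theorem. We do not know an earlier source for this shortcut.

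**1.3. Outline of the Paper.** Section 2 fixes notation. Section 3 contains the entire proof of the tail bound. In Section 4, we recover from it the safe approximation of (1.1) given in [3]. Section 5 concludes.

## 2. Preliminaries.

For $A\in\mathcal S^d$, let $\|A\|$ be the spectral norm and $\lambda_{\max}(A)=\max_{\|z\|_2=1}z^TAz$ the largest eigenvalue. This formula shows that $\lambda_{\max}$ is convex and is monotone in the semidefinite order. By the spectral theorem,

$$e^{\lambda_{\max}(A)}\le\operatorname{tr}e^A\le d\,e^{\lambda_{\max}(A)}. \tag{2.1}$$

Let $\xi_1,\ldots,\xi_m$ be real random variables, and put $\mathcal A=\{1,\ldots,m\}$. An *exact proper fractional cover* of $\mathcal A$ is a finite family $\{(\mathcal A_j,w_j)\}_j$ of sets $\mathcal A_j\subset\mathcal A$ and weights $w_j>0$ with two properties:

1. $\sum_{j:\,i\in\mathcal A_j}w_j=1$ for every $i\in\mathcal A$;
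2. every subfamily $\{\xi_i:i\in\mathcal A_j\}$ is mutually independent.

Given $A_1,\ldots,A_m\in\mathcal S^d$, the first property implies that

$$S:=\sum_{i=1}^m\xi_iA_i=\sum_jw_jS_j,\qquad\text{where } S_j=\sum_{i\in\mathcal A_j}\xi_iA_i. \tag{2.2}$$

## 3. Large Deviations of Matrix Sums with Dependent Coefficients.

**3.1. A Concavity Property of the Matrix Exponential.** We first recall how to differentiate the exponential of a smooth curve $M=M(s)$ in $\mathcal S^d$. Integrating the derivative of $r\mapsto e^{rB}e^{(1-r)A}$ gives

$$e^B-e^A=\int_0^1e^{rB}(B-A)e^{(1-r)A}\,dr.$$

Take $A=M(s)$ and $B=M(s+h)$, divide by $h$, and let $h\to0$. We obtain Duhamel's formula and, by cyclicity, its trace:

$$(e^M)'=\int_0^1e^{rM}M'e^{(1-r)M}\,dr,\qquad(\operatorname{tr}e^M)'=\operatorname{tr}(M'e^M). \tag{3.1}$$

PROPOSITION 3.1. *For every $H\in\mathcal S^d$, the function*

$$f_H(y)=\operatorname{tr}\exp\big(H+\operatorname{diag}(\ln y_1,\ldots,\ln y_d)\big)$$

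*is concave on $(0,\infty)^d$.*

*Proof.* Along a segment $y+sz$ in $(0,\infty)^d$, we have $f_H(y+sz)=\operatorname{tr}e^M$, where $M=H+\operatorname{diag}(\ln(y_k+sz_k))$. The matrix $N=M'=\operatorname{diag}(z_k/(y_k+sz_k))$ satisfies $N'=-N^2$. Hence, by (3.1),

$$(\operatorname{tr}e^M)''=\big(\operatorname{tr}(Ne^M)\big)'=\int_0^1\operatorname{tr}\big(Ne^{rM}Ne^{(1-r)M}\big)\,dr-\operatorname{tr}(N^2e^M). \tag{3.2}$$

Fix $s$ and an orthonormal eigenbasis of $M$, with eigenvalues $\mu_1,\ldots,\mu_d$. Let $n_{kl}=n_{lk}$ be the entries of $N$ in this basis. For $r\in[0,1]$, the integrand in (3.2) equals

$$\sum_{k,l}n_{kl}^2\,e^{r\mu_l+(1-r)\mu_k}\le\sum_{k,l}n_{kl}^2\big(re^{\mu_l}+(1-r)e^{\mu_k}\big)=\operatorname{tr}(N^2e^M), \tag{3.3}$$

where we used the convexity of the scalar exponential. Thus $(\operatorname{tr}e^M)''\le0$. $\square$

**3.2. Main Theorem.** The hypothesis on the coefficients is that of [3, Definition 3.1].

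DEFINITION 3.2. *Let $\bar\theta\in(0,+\infty]$ and $v>0$. A real mean–zero random variable $\xi$ obeys* moment growth condition (M) with parameters $(\bar\theta,v)$ *if $\mathbb E[e^{\theta\xi Q}]\preceq e^{\theta^2v^2Q^2}$ whenever $0<\theta<\bar\theta$, $Q\in\mathcal S^d$ and $\|Q\|=1$.*

THEOREM 3.3 (Cheung, So and Wang [3, Theorem 3.2]). *Suppose that $\xi_i$ obeys (M) with parameters $(\bar\theta_i,v_i)$ for $i=1,\ldots,m$, and that $\{(\mathcal A_j,w_j)\}_j$ is an exact proper fractional cover of $\mathcal A$. Given $A_1,\ldots,A_m\in\mathcal S^d$, set*

$$c_j=\Bigg\|\sum_{i\in\mathcal A_j}v_i^2A_i^2\Bigg\|,\qquad T=\sum_jw_jc_j^{1/2},\qquad\Gamma=\min_{1\le i\le m}\bar\theta_iv_i.$$

*Then, for $t>0$,*

$$\Pr\left(\sum_{i=1}^m\xi_iA_i\not\preceq tI\right)\le\begin{cases}d\cdot\exp\left(-\dfrac{t^2}{4T^2}\right)&\text{if } t<2\Gamma T,\\[2ex] d\cdot\exp\left(-\dfrac{\Gamma t}{T}+\Gamma^2\right)&\text{if } t\ge2\Gamma T.\end{cases}$$

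*(When $T=0$, the sum vanishes and the bound is read as $0$.)*

*Proof.* If $c_j=0$, then $S_j=\mathbf 0$. We therefore omit such $j$ from (2.2) and assume that $T>0$. Taking $Q=\pm I$ in (M) gives

$$\psi_i(\theta):=\ln\mathbb E\big[e^{\theta\xi_i}\big]\le v_i^2\theta^2\qquad\text{for }|\theta|<\bar\theta_i. \tag{3.4}$$

*Step 1: One summand.* Let $H,B\in\mathcal S^d$ with $\|B\|<\bar\theta_i$. Work in an orthonormal basis in which $B=\operatorname{diag}(b_1,\ldots,b_d)$, and put $\psi_i(B)=\operatorname{diag}(\psi_i(b_1),\ldots,\psi_i(b_d))$. By (3.4), we have $\psi_i(B)\preceq v_i^2B^2$, and the random vector $Y=(e^{\xi_ib_1},\ldots,e^{\xi_ib_d})$ is integrable. Proposition 3.1 and Jensen's inequality give

$$\mathbb E\big[\operatorname{tr}e^{H+\xi_iB}\big]=\mathbb E[f_H(Y)]\le f_H(\mathbb E[Y])=\operatorname{tr}e^{H+\psi_i(B)}. \tag{3.5}$$

*Step 2: One independent subfamily.* Fix $u\in(0,\Gamma)$ and $j$, and put $B_i=uA_i/c_j^{1/2}$ for $i\in\mathcal A_j$. Since $v_i^2A_i^2\preceq c_jI$, we have $\|B_i\|\le u/v_i<\bar\theta_i$. Moreover,

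$$\sum_{i\in\mathcal A_j}\psi_i(B_i)\preceq\sum_{i\in\mathcal A_j}v_i^2B_i^2\preceq u^2I.$$

By independence, we may integrate out the variables $\xi_i$, $i\in\mathcal A_j$, one at a time. Each time, we apply (3.5) with $H$ equal to the sum of the other terms in the exponent. Together with (2.1), this yields

$$\mathbb E\Big[e^{u\lambda_{\max}(S_j/c_j^{1/2})}\Big]\le\mathbb E\Bigg[\operatorname{tr}\exp\Bigg(\sum_{i\in\mathcal A_j}\xi_iB_i\Bigg)\Bigg]\le\operatorname{tr}\exp\Bigg(\sum_{i\in\mathcal A_j}\psi_i(B_i)\Bigg)\le d\,e^{u^2}. \tag{3.6}$$

*Step 3: The whole sum.* By (2.2), $S/T$ is a convex combination of the matrices $S_j/c_j^{1/2}$, with weights $w_jc_j^{1/2}/T$. The function $A\mapsto e^{u\lambda_{\max}(A)}$ is convex, so (3.6) implies that $\mathbb E[e^{u\lambda_{\max}(S/T)}]\le d\,e^{u^2}$. By Markov's inequality,

$$\Pr(S\not\preceq tI)=\Pr(\lambda_{\max}(S)>t)\le d\cdot\exp\left(u^2-\frac{ut}{T}\right)\qquad\text{for all }u\in(0,\Gamma). \tag{3.7}$$

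Letting $u$ increase to $\min\{t/(2T),\Gamma\}$ gives both cases of the theorem. $\square$

REMARKS.

1. Nothing is lost by requiring $v_i>0$. If $v_i=0$, then (3.4) gives $\mathbb E[\cosh(\theta\xi_i)]\le1$ for small $\theta>0$, so $\xi_i=0$ almost surely. Deleting this index preserves $S$ and $T$ and cannot decrease $\Gamma$.

2. Proposition 3.1 is equivalent to the Golden–Thompson inequality, so the saving lies in its direct proof. Indeed, by (3.1), the statement that $f_H$ lies below its tangent plane at $(1,\ldots,1)$ reads
$$f_H(y)\le\operatorname{tr}e^H+\sum_k(y_k-1)(e^H)_{kk}=\operatorname{tr}\big(e^H\operatorname{diag}(y)\big).$$
This is $\operatorname{tr}e^{H+B}\le\operatorname{tr}(e^He^B)$, written in an eigenbasis of $B$. The tangent inequality at any other point follows by absorbing a diagonal matrix into $H$. In particular, (3.2) and (3.3) also prove the Golden–Thompson inequality, with no product formula.

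## 4. From the Tail Bound to Safe Tractable Approximations.

For completeness, we deduce the approximation of (1.1) obtained in [3]; the deduction is essentially theirs. Let $\operatorname{Arrow}(Q_0,Q_1,\ldots,Q_l)$ be the symmetric block matrix whose diagonal blocks all equal $Q_0$, whose first block row is $(Q_0,Q_1,\ldots,Q_l)$, and whose blocks outside the diagonal, first row and first column vanish.

THEOREM 4.1 ([3, Theorem 4.1]). *Let $\xi_1,\ldots,\xi_m$, the cover and $\Gamma$ be as in Theorem 3.3. For $\epsilon\in(0,1)$, put $\ell=\ln(d/\epsilon)$. Let $\tau=2\sqrt\ell$ if $\Gamma>\sqrt\ell$, and $\tau=\Gamma+\ell/\Gamma$ otherwise. If $x\in\mathbb R^n$ and real numbers $y_j$ satisfy*

$$A_0(x)\preceq-\tau\sum_jw_jy_jI,\qquad\operatorname{Arrow}\big(y_jI,(v_iA_i(x))_{i\in\mathcal A_j}\big)\succeq\mathbf 0\quad\text{for all }j,$$

*then $x$ satisfies (1.1).*

*Proof.* Define $S$, $c_j$ and $T$ using the matrices $A_i(x)$. The $j$–th arrow constraint implies that $y_j\ge c_j^{1/2}$. For $y_j>0$, this follows by taking a Schur complement, and for $y_j=0$, all off–diagonal blocks must vanish. Hence $A_0(x)\preceq-\tau TI$.

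If $T=0$, then $S=\mathbf 0$ and (1.1) holds. Otherwise, the violation probability is at most $\Pr(S\not\preceq\tau TI)$. If $\Gamma>\sqrt\ell$, then $\tau<2\Gamma$ and $\tau^2/4=\ell$. If $\Gamma\le\sqrt\ell$, then $\tau\ge2\Gamma$ and $\Gamma\tau-\Gamma^2=\ell$. In both cases, Theorem 3.3 bounds this probability by $de^{-\ell}=\epsilon$. $\square$

## 5. Conclusion.

We have proved the tail bound of Cheung, So and Wang under its original assumptions, namely condition (M) and an exact proper fractional cover. The only inequality in the proof that has to contend with noncommuting products is (3.3), and it is checked term by term. The argument depends on each summand having a fixed eigenbasis, as is always the case for affine perturbations. It does not prove Lieb's theorem in general, because the identity $N'=-N^2$ can fail along a line of noncommuting matrices.
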